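\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{thmm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{Lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remm}{Remark}
\newtheorem{assm}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{DR}{Design Requirement}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\DeclareMathOperator{\dist}{dist}

\title{Cyber-Attack Detection in Linear Parabolic PDEs:\\ The Exact Trade-off between Robustness and Attack Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack detector should respond weakly to model uncertainty and strongly to attacks. Roy and Dey formulated this problem for a boundary-sensed reaction-diffusion equation, with a robustness level $\beta_1$ and a sensitivity level $\beta_2$, and proposed sufficient design conditions. We determine exactly which levels can be achieved. We consider detectable self-adjoint parabolic plants in any space dimension, with finitely many noise-free boundary sensors, inputs measured in an $H^1$ norm, and sufficiently regular initial errors. First, we show that no detector, linear or not, achieves $\beta_2>\rho_*\beta_1$, where $\rho_*$ is an explicit index of the plant. We also show that the residual of Roy and Dey cannot have the sensitivity claimed for it. Next, we construct an output injection observer with a causal post-filter which, after scaling, achieves every pair with $\beta_2\leqslant\rho_*\beta_1$. We give the corresponding exact conditions for attacks of infinite energy and for finite horizons. Finally, we compute the gains for the stable one-dimensional plant, and prove that $0.925<\rho_*<0.939$ for the battery model of Roy and Dey.
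\end{abstract}

\section{INTRODUCTION}

An adversary with access to an actuator can try to make its action look like an ordinary disturbance. For cyber-physical systems modelled by Ordinary Differential Equations (ODEs), the resulting limits on detection have been studied in depth \cite{pasq,teix}. Here we determine these limits for plants governed by linear parabolic Partial Differential Equations (PDEs) and sensed only on the boundary.

Fault diagnosis for PDEs has been approached with adaptive observers \cite{dem}, functional observers \cite{deu} and adaptive thresholds \cite{dpm}. Convex methods are also available for optimal PDE state estimation \cite{bsp}. The work closest to ours is that of Roy and Dey \cite{RD}, later developed in \cite{RD2}; our comments concern the preprint \cite{RD}. They ask for a residual that is exponentially stable, is input-to-state stable, has gain at most $\beta_1$ from the uncertainty, and has gain at least $\beta_2$ from the attack. Their main result \cite[Theorem 4]{RD} states that a backstepping observer for a stable one-dimensional plant has these four properties if two Linear Matrix Inequalities (LMIs) hold. They give no converse and leave higher dimensions for future work. Moreover, the sensitivity assertion of that theorem is incorrect (Section \ref{sec:error}), so even the solvability of their problem has to be established.

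For ODEs, the optimal linear solution of such $\mathcal H_-/\mathcal H_\infty$ problems is known. It whitens the disturbance by a co-inner-outer factorization and does not depend on the fault \cite{ding,LZ}. There are extensions to time-varying systems \cite{LiZ} and to systems with zeros at infinity \cite{GV}. Recent work treats faults in prescribed frequency bands \cite{dppm}, a metric that combines sensitivity and robustness \cite{iig}, and optimality of the Kalman filter at attack onset \cite{DT}. We borrow the whitening idea from \cite{ding,LZ}. We also use two classical devices: differentiation of a noise-free measurement \cite{BJ}, and recovery of an infinite-dimensional gain from a spectral factor \cite{CW,WW}. The ODE theorems do not cover our problem, in which the disturbance is infinite-dimensional and the differentiated boundary measurement is an unbounded function of the state. We know of no earlier exact description of the achievable pairs $(\beta_1,\beta_2)$ for a boundary-sensed parabolic PDE.

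The contribution of this paper is \textit{a necessary and sufficient condition for the four requirements of \cite{RD}, with a detector that meets them whenever any detector does}. Under the assumptions of Section 2:
\begin{enumerate}[label=\roman*)]
\item We prove that the requirements can be met if and only if $\beta_2\leqslant\rho_*\beta_1$. The converse covers nonlinear and time-varying detectors, and equality is attained although the initial state is unknown. The plant may have variable coefficients, unstable modes and any space dimension.
\item We prove that the same detector is optimal among causal detectors for each individual attack, in the limit of a late starting time. We also settle the problem for attacks of infinite energy and for finite horizons.
\item For the plant of \cite{RD}, we give formulas for $\rho_*$ and for the observer gains. The boundary gain is $1/(1+e^2)$ for every reaction coefficient $\alpha<0$.
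\end{enumerate}

Section 2 states the problem. Section 3 derives limits that apply to all detectors, and Section 4 constructs a detector that attains them. Section 5 contains case studies and Section 6 concludes.

\medskip
\noindent\textbf{Notation:} $\|\cdot\|$ is the spatial $L^2$ norm or an operator norm. $\cH$ is $H^1(\Omega)$ with any fixed Hilbert norm equivalent to the usual one, and $\cH'$ is its dual. Adjoints refer to the inner product of $\cH$. On $\Omega=(0,1)$ we take the norm of \cite{RD}, $\|v\|_\cH^2=|v(1)|^2+\|v\|^2+\|v_x\|^2$. For a signal with values in $\cH$ or a Euclidean space, $\|\cdot\|_T$, $\|\cdot\|_+$, $\|\cdot\|_-$ and $\|\cdot\|_\R$ are the $L^2$ norms over $(0,T)$, $(0,\infty)$, $(-\infty,0)$ and $\R$. We write $\Cp=\{\operatorname{Re}s\geqslant0\}\cup\{\infty\}$ and complexify spaces in frequency-domain arguments. The positive constants $K,\mu$ may change from line to line.

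\section{PROBLEM SETUP}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain with outer normal $\mathbf n$. The plant is
\begin{align}
&u_t=\nabla\cdot(a(x)\nabla u)+\alpha(x)u+D(x)q(t)+D_a(x)\delta(t)+\eta(x,t),\label{plant}\\
&a\nabla u\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=\phi,\qquad
y=Cu=\Big(\int_{\partial\Omega}c_ju\Big)_{j=1}^m .\label{output}
\end{align}
The coefficients are real, bounded and measurable, and $a$ is symmetric and uniformly positive definite. The sensor weights $c_j\in L^2(\partial\Omega)$ are linearly independent. The attack $\delta(t)\in\R^p$ acts through an injective linear map $D_a:\R^p\to\cH$, and the uncertainty $\eta$ takes values in $\cH$. Both are locally square integrable in time. The plant of \cite{RD} is the case $\Omega=(0,1)$, $a=1$, constant $\alpha<0$, $p=1$ and $Cu=u(1)$.

The response to the known input $q$ and to a prior estimate of the initial state can be subtracted from $y$. We therefore set $q=0$ and regard $\phi$ as the initial error.

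Let $A:\cH\to\cH'$ be the elliptic operator in \eqref{plant}--\eqref{output}, in weak form, and put
\[
\cD=\{v\in\cH:Av\in\cH\},\qquad \|v\|_\cD=\|v\|_\cH+\|Av\|_\cH .
\]
The operator $A$ is self-adjoint in $L^2(\Omega)$, with compact resolvent and form domain $\cH$. Hence, with domain $\cD$, it generates an analytic semigroup on $\cH$. The map $C:\cH\to\R^m$ is onto and $\cD$ is dense, so we can fix $E:\R^m\to\cD$ with $CE=I$. The trace inequality \cite[Theorem 1.5.1.10]{gris} gives
\begin{equation}\label{trace}
|Cv|^2\leqslant K\|v\|\,\|v\|_\cH .
\end{equation}

\begin{assm}\label{as}
(A1) No eigenfunction of $A$ with a nonnegative eigenvalue lies in $\ker C$. (A2) The initial error $\phi$ belongs to $\cD$.
\end{assm}

Assumption \ref{as} is in force throughout. Condition (A1) is detectability, and it holds for every stable plant. Condition (A2) is discussed in Remarks \ref{rem:rough} and \ref{rem:H1}.

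A \textit{detector} is any map that assigns to the record $y$ a measurable residual $r$ with values in a Euclidean space. It is \textit{causal} if $r$ on $(0,T)$ depends only on $y$ on $[0,T]$. Given $\beta_1,\beta_2>0$, we impose the four conclusions of \cite[Theorem 4]{RD}, with the initial error now measured in $\cD$. Pointwise bounds are meant for almost every $t$.

\begin{DR}[Exponential stability]
If $\eta=0$ and $\delta=0$, then $|r(t)|\leqslant Ke^{-\mu t}\|\phi\|_\cD$.
\end{DR}
\begin{DR}[Input-to-residual stability]
For all inputs,
\[
|r(t)|\leqslant Ke^{-\mu t}\|\phi\|_\cD+K\operatorname*{ess\,sup}_{\tau\leqslant t}\big(\|\eta(\tau)\|_\cH+\|D_a\delta(\tau)\|_\cH\big).
\]
\end{DR}
\begin{DR}[Robustness]
If $\delta=0$, then $\|r\|_+^2\leqslant\beta_1^2\|\eta\|_+^2+\epsilon$.
\end{DR}
\begin{DR}[Attack sensitivity]
If $\eta=0$ and $\delta\in L^2(0,\infty)$, then $\|r\|_+^2\geqslant\beta_2^2\|D_a\delta\|_+^2-\epsilon$.
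\end{DR}
Here $\epsilon<\infty$ may depend on $\phi$, but not on $\eta$ or $\delta$.

An output injection observer with a linear gain $L:\R^m\to\cH'$ is the system
\begin{equation}\label{obs}
\hat u_t=A\hat u+L\tilde y,\qquad \tilde y=y-C\hat u,\qquad \hat u(0)=Ey(0).
\end{equation}
Gains in $\cH'$ include both in-domain and boundary injection. The error $\tilde u=u-\hat u$ satisfies
\begin{equation}\label{err}
\tilde u_t=A_L\tilde u+f,\qquad \tilde y=C\tilde u,\qquad \tilde u(0)=\tilde u_0:=(I-EC)\phi\in\cD\cap\ker C,
\end{equation}
where $A_L=A-LC$ and $f=\eta+D_a\delta$. By \eqref{trace}, $|\langle LCv,v\rangle|\leqslant K\|v\|^{1/2}\|v\|_\cH^{3/2}$. Thus the form of $-A_L$ is coercive after adding a multiple of $\|v\|^2$. Consequently $A_L$ has compact resolvent and generates an analytic semigroup $S$ on $L^2(\Omega)$, with $\|S(t)v\|_\cH\leqslant Kt^{-1/2}\|v\|$ for $0<t\leqslant1$.

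\section{FUNDAMENTAL LIMITS OF ATTACK DETECTORS}

In this section we bound the sensitivity of an arbitrary detector. We then show that the output error of a stable observer has no positive sensitivity level.

\subsection{Masking of Attacks by Uncertainty}

\begin{deff}[Masking index]
For $s\in\mathbb C$ let $\cN(s)=\{(s-A)z: z\in\cD,\ Cz=0\}$, and let $\cN(\infty)=\ker C$. Put
\begin{equation}\label{rho}
\rho(s)=\min_{d\in\mathbb C^p\setminus\{0\}}\frac{\dist_\cH(D_ad,\cN(s))}{\|D_ad\|_\cH},\qquad
\rho_*=\inf_{\omega\in\R}\rho(i\omega)\in[0,1].
\end{equation}
The plant is \textit{minimum phase} if $D_ad\notin\cN(s)$ for all $d\neq0$ and all $s\in\Cp$.
\end{deff}

The space $\cN(s)$ consists of the forcing profiles that the sensors miss at the complex frequency $s$. For $z\in\cD\cap\ker C$ we have $(i\omega-A)z/(i\omega)\to z$ in $\cH$ as $\omega\to\infty$. These $z$ form the set $(I-EC)\cD$, which is dense in $\ker C$. Hence
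\begin{equation}\label{rhoinf}
\rho_*\leqslant\rho(\infty).
\end{equation}
The next theorem is a quantitative form of the zero-dynamics argument in \cite{pasq,teix}.

\begin{thmm}[Limit for all detectors]\label{th:conv}
Suppose that a detector meets Design Requirements 3 and 4 for $\phi=0$. Then $\beta_2\leqslant\rho_*\beta_1$. If the inequality in Requirement 4 holds for all locally square integrable attacks, then the plant is also minimum phase.
\end{thmm}

\begin{proof}
Let $w:[0,\infty)\to\cD\cap\ker C$ be smooth with $w(0)=0$. Compare the attack $\delta$ acting alone with the uncertainty $\eta=D_a\delta-(w_t-Aw)$ acting alone. The two states differ by $w$, so the outputs and the residuals coincide. The two requirements then give $\beta_2^2\|D_a\delta\|_+^2\leqslant\beta_1^2\|\eta\|_+^2+2\epsilon$. For complex signals, adding the inequalities for the real and imaginary parts gives
\begin{equation}\label{mask}
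\beta_2^2\|D_a\delta\|_+^2\leqslant\beta_1^2\|\eta\|_+^2+4\epsilon .
\end{equation}
Take $\delta=\chi(t)e^{st}d$ and $w=\chi(t)e^{st}z$, with $z\in\cD\cap\ker C$ and $\chi(0)=0$. Then
\[
\eta=\chi e^{st}\big(D_ad-(s-A)z\big)-\chi'e^{st}z .
\]
Let $s=i\omega$ and $\chi(t)=\chi_0(t/N)$, where $0\neq\chi_0\in C_c^\infty(0,\infty)$. Dividing \eqref{mask} by $N$ and letting $N\to\infty$ yields $\beta_2\|D_ad\|_\cH\leqslant\beta_1\|D_ad-(i\omega-A)z\|_\cH$. This is the first claim.

For the second claim, $\rho(\infty)>0$ by \eqref{rhoinf}. Suppose that $D_ad=(s-A)z$ with $d\neq0$ and $\operatorname{Re}s\geqslant0$. Choose $\chi=1$ on $[1,\infty)$. Then $\eta$ has compact support, while the left side of \eqref{mask} is infinite, a contradiction.
\end{proof}

\subsection{Insensitivity of the Observer Output Error}\label{sec:error}

The following obstruction is familiar for strictly proper ODE systems; see the discussion in \cite{dppm}.

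\begin{prop}\label{prop:no}
If $S$ is exponentially stable, the residual $r=\tilde y$ violates Design Requirement 4 for every $\beta_2>0$.
\end{prop}

\begin{proof}
Let $\phi=0$ and $\eta=0$. The map $\delta\mapsto\tilde y$ is convolution with the integrable kernel $CS(t)D_a$, whose Fourier transform vanishes at infinity. For $\delta_N=\chi_0(t)\sin(Nt)d$ with $d\neq0$, Plancherel's theorem gives $\|\tilde y\|_+\to0$, while $\|D_a\delta_N\|_+$ has a positive limit. A large multiple of one $\delta_N$ violates the requirement.
\end{proof}

\begin{remm}
Proposition \ref{prop:no} contradicts statement (P4) of \cite[Theorem 4]{RD}, because the LMIs of that theorem are feasible for all $\beta_1,\beta_2$. In its notation, take $c>\max(1,-\alpha)$, $\alpha_i=-1$ and $\lambda_i\downarrow0$. The matrices $-\mathbb A$ and $\mathbb B$ split into $2\times2$ blocks. In each block the off-diagonal entry is fixed, one diagonal entry has a positive limit, and the other tends to $+\infty$. The proof in \cite{RD} multiplies Young's inequality by $\alpha_i$, which requires $\alpha_i\geqslant0$, whereas $\mathbb B\geqslant0$ forces $\alpha_4<0$. We use no result of \cite{RD} below.
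\end{remm}

\section{DESIGN OF AN OPTIMAL ATTACK DETECTOR}

We keep the observer \eqref{obs}, but change its gain and the way in which the residual is formed. Fix any $c>0$ and let $M=(CC^*)^{1/2}$. The detector is \eqref{obs} together with
\begin{equation}\label{det}
L=(A+c)\,bM^{-1},\qquad \nu=M^{-1}(\tilde y'+c\tilde y),\qquad
r(t)=\nu(t)+\int_0^tV(t,\tau)\nu(\tau)\,d\tau .
\end{equation}
The operator $b:\R^m\to\cH$ and the kernel $V$ are constructed below. The derivative removes the obstruction of Proposition \ref{prop:no}. The kernel $V$ ensures that the initial error costs only an additive constant.

\subsection{Spectral Factorization and Observer Gain}

Let $\cW$ be the class of functions $X(s)=X(\infty)+\int_0^\infty e^{-st}\xi(t)\,dt$ with $\int_0^\infty\|\xi(t)\|\,dt<\infty$. The values may be scalars, matrices or operators. These functions are continuous on $\Cp$. We use the same letter for $X$ and for the causal convolution operator that it defines on $L^2(\R)$. We need two theorems of Gohberg and Krein.

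\begin{enumerate}[label=(F\arabic*)]
\item \cite{GK1} Let $\Phi$ be a positive definite matrix $\Phi_\infty$ plus the Fourier transform of an integrable matrix function on $\R$. Suppose that $\Phi(\omega)$ is positive definite for every $\omega$. Then there is a unique $W$ with $W,W^{-1}\in\cW$, $W(\infty)=\Phi_\infty^{1/2}$ and $\Phi(\omega)=W(i\omega)W(i\omega)^*$.
\item \cite[Chapter IV]{GK2} Let $Z$ be a self-adjoint Hilbert--Schmidt operator on $L^2(0,\infty;\mathbb C^m)$ with $\|Z\|<1$. Then there is a unique Hilbert--Schmidt operator $V$, with kernel supported in $\tau<t$, such that $(I-Z)^{-1}=(I+V)^*(I+V)$. The operator $(I+V)^{-1}-I$ is of the same type as $V$.
\end{enumerate}
By uniqueness, real kernels have real factors in both theorems.

Let $U$ be the finite-dimensional span of the eigenfunctions of $A$ with nonnegative eigenvalues. By (A1) and the Hautus test, there is $L_0:\R^m\to U$ such that $A_0=A-L_0C$ is Hurwitz on $U$. For a stable plant, $A_0=A$.

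For $v\in\cH$, let $v_\perp$ be its component $L^2$-orthogonal to $U$. Then $e^{A_0t}v$ is the sum of $e^{At}v_\perp$ and the solution of a stable ODE in $U$ driven by $Ce^{At}v_\perp$. Hence $e^{A_0t}$ is exponentially stable on $\cH$. The spectral theorem gives
\[
\|Ae^{At}v_\perp\|\leqslant Kt^{-1/2}e^{-\mu t}\|v\|_\cH,\qquad
\|Ae^{At}v_\perp\|_\cH\leqslant Kt^{-1}e^{-\mu t}\|v\|_\cH .
\]
By \eqref{trace}, the kernel $\kappa(t)=C(A_0+c)e^{A_0t}:\cH\to\R^m$ therefore satisfies
\begin{equation}\label{kappa}
\|\kappa(t)\|\leqslant Kt^{-3/4}e^{-\mu t}.
\end{equation}
It follows that
\[
F(s):=(s+c)\,C(s-A_0)^{-1}=C+\int_0^\infty e^{-st}\kappa(t)\,dt
\]
belongs to $\cW$. Each $F(i\omega)$ is onto, since $C$ maps $\cD$ onto $\mathbb C^m$. So (F1) applies to $F(i\omega)F(i\omega)^*$ and gives a factor $W$ with $W(\infty)=M$. Define $\Theta$, its kernel $\theta$, and $b$ by
\begin{equation}\label{Theta}
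\Theta(s)=W(s)^{-1}F(s)=M^{-1}C+\int_0^\infty e^{-st}\theta(t)\,dt,\qquad
b=C^*M^{-1}+\int_0^\infty e^{A_0t}\theta(t)^*\,dt .
\end{equation}

\begin{Lemm}\label{lem:fact}
For $s\in\Cp$ we have $\ker\Theta(s)=\cN(s)$, $W(s)=F(s)b$ and $\Theta(s)b=I$. For $s\in i\R\cup\{\infty\}$ we have
\begin{equation}\label{coiso}
\Theta(s)\Theta(s)^*=I,\qquad |\Theta(s)v|=\dist_\cH(v,\cN(s)).
\end{equation}
In particular, $\rho_*>0$ if and only if $D_ad\notin\cN(s)$ for all $d\neq0$ and all $s\in i\R\cup\{\infty\}$.
\end{Lemm}

\begin{proof}
Since $A_0=A$ on $\ker C$, we have $\ker F(s)=\cN(s)$. The identity $\Theta\Theta^*=I$ restates $FF^*=WW^*$. A co-isometry is isometric on the orthogonal complement of its kernel, which gives \eqref{coiso}. The criterion for $\rho_*>0$ follows by continuity on the compact set $i\R\cup\{\infty\}$.

On the imaginary axis $W=F\Theta^*$, that is,
\[
\frac{W(i\omega)}{i\omega+c}=C(i\omega-A_0)^{-1}\Big(C^*M^{-1}+\int_0^\infty e^{i\omega\tau}\theta(\tau)^*d\tau\Big).
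\]
Both sides are Fourier transforms of integrable functions. The function on the left vanishes for $t<0$. For $t>0$ the function on the right equals
\[
Ce^{A_0t}C^*M^{-1}+\int_0^\infty Ce^{A_0(t+\tau)}\theta(\tau)^*d\tau=Ce^{A_0t}b .
\]
Thus $W(s)/(s+c)=C(s-A_0)^{-1}b$. This is $W=Fb$, and $\Theta b=I$ follows.
\end{proof}

\subsection{Transformation of the Residual Dynamics}

We now show that $\nu$ is the image under $\Theta$ of the total input, and that the initial error acts as an input applied before time zero.

\begin{Lemm}\label{lem:dyn}
For the gain in \eqref{det}, $S$ is exponentially stable and
\begin{equation}\label{thetab}
\|\theta(t)\|\leqslant Kt^{-3/4}e^{-\mu t}.
\end{equation}
The output error $\tilde y$ is locally absolutely continuous, with $\tilde y(0)=0$. Extend $f$ by zero to $t<0$. Let $\eta_0(t)=e^t(1-A)\tilde u_0$ for $t<0$ and $\eta_0(t)=0$ for $t>0$. Then
\begin{equation}\label{nu}
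\nu=\Theta(\eta_0+f)\quad\text{on }(0,\infty).
\end{equation}
\end{Lemm}

\begin{proof}
Put $B=bM^{-1}$. Lemma \ref{lem:fact} at $s=\infty$ gives $CB=I$, so $L-L_0=(A_0+c)B$. Suppose that $(s-A_L)w=v$ with $\operatorname{Re}s\geqslant0$ and $v,w\in\cH$. Then
\[
(s-A_0)(w-BCw)=v-(s+c)BCw .
\]
The right side is in $\cH$, so $w-BCw\in\cD\cap\ker C$. Hence the right side lies in $\cN(s)$, and applying $\Theta(s)$ gives
\begin{equation}\label{res}
\Theta(s)v=(s+c)M^{-1}Cw .
\end{equation}
If $v=0$, then $Cw=0$, so $(s-A_0)w=0$ and $w=0$. Thus $A_L$ has no eigenvalue with $\operatorname{Re}s\geqslant0$. Its resolvent is compact and $S$ is analytic, so $S$ is exponentially stable.

Inverting the Laplace transform in \eqref{res} gives, for $v\in\cH$ and $t>0$,
\begin{equation}\label{CS}
M^{-1}CS(t)v=e^{-ct}M^{-1}Cv+\int_0^te^{-c(t-\tau)}\theta(\tau)v\,d\tau .
\end{equation}
Therefore $\theta(t)=M^{-1}C(A_L+c)S(t)$. This proves \eqref{thetab} for $t\geqslant1$, and shows that $\theta(t+\sigma)=\theta(t)S(\sigma)$.

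The identity $(Fb)\Theta=F$ reads $M\theta+\kappa bM^{-1}C+(\kappa b)*\theta=\kappa$. By \eqref{kappa},
\[
\|\theta(t)\|\leqslant Kt^{-3/4}+K\int_0^t(t-\tau)^{-3/4}\|\theta(\tau)\|\,d\tau .
\]
The convolution of four copies of $t^{-3/4}$ is constant, and $\theta$ is integrable. Iterating the inequality therefore proves \eqref{thetab} for $t\leqslant1$.

By \eqref{err}, \eqref{CS} and $C\tilde u_0=0$, the function $M^{-1}\tilde y$ is the convolution of $e^{-ct}$ with $\theta\tilde u_0+\Theta f$. So it is absolutely continuous, vanishes at zero, and $\nu=\theta\tilde u_0+\Theta f$. Finally, $A_L\tilde u_0=A\tilde u_0$, so for $t>0$
\[
(\Theta\eta_0)(t)=\theta(t)\int_0^\infty e^{-\sigma}S(\sigma)(1-A_L)\tilde u_0\,d\sigma=\theta(t)\tilde u_0 .\qedhere
\]
\end{proof}

The energy of $\nu$ contains a cross term between $\Theta\eta_0$ and $\Theta f$. Estimating it by Young's inequality would lose part of the sensitivity level. The post-filter avoids this loss. Define
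\begin{equation}\label{Z}
Z(t,\tau)=\frac12\int_0^\infty\theta(t+\sigma)\theta(\tau+\sigma)^*\,d\sigma,\qquad t,\tau>0 .
\end{equation}

\begin{Lemm}\label{lem:post}
The operator $Z$ satisfies the hypotheses of (F2). Its factor $V$ obeys
\begin{equation}\label{Vb}
\|V(t,\cdot)\|_{L^2(0,t)}\leqslant Ke^{-\mu t}.
\end{equation}
For every locally square integrable $\nu$ and every $T>0$,
\begin{equation}\label{energy}
\|(I+V)\nu\|_T^2=\min\big\{\|g\|_+^2+2\|g\|_-^2:\ g\in L^2(\R;\cH),\ \Theta g=\nu\text{ on }(0,T)\big\}.
\end{equation}
\end{Lemm}

\begin{proof}
Write the restriction of $\Theta g$ to $(0,\infty)$ as $\Theta_+g_++\Gamma g_-$, where $g_\pm$ are the restrictions of $g$ to the two half-lines. By \eqref{coiso}, $\Theta_+\Theta_+^*+\Gamma\Gamma^*=I$. Since $Z=\Gamma\Gamma^*/2$, we have $0\leqslant Z\leqslant I/2$. For $\tau<t$, \eqref{thetab} gives
\[
\|Z(t,\tau)\|\leqslant Ke^{-\mu t}\int_0^\infty(t+\sigma)^{-3/4}\sigma^{-3/4}d\sigma\leqslant Kt^{-1/2}e^{-\mu t}.
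\]
Thus $\|Z(t,\cdot)\|_{L^2(0,t)}\leqslant Ke^{-\mu t}$, and by symmetry $Z$ is Hilbert--Schmidt.

By (F2), $(I+V)(I-Z)=((I+V)^*)^{-1}$. The right side is the identity plus a kernel supported in $\tau>t$. Hence
\[
V(t,\tau)=Z(t,\tau)+\int_0^tV(t,\sigma)Z(\sigma,\tau)\,d\sigma\qquad(\tau<t).
\]
The compression of $Z$ to $(0,t)$ has norm at most $1/2$, so \eqref{Vb} follows.

The row operator $\mathcal T=[\Theta_+,\ \Gamma/\sqrt2]$ satisfies $\mathcal T\mathcal T^*=I-Z$. By the minimum-norm formula, for $\xi\in L^2(0,\infty)$,
\[
\min\{\|g\|_+^2+2\|g\|_-^2:\Theta g=\xi\text{ on }(0,\infty)\}=\langle\xi,(I-Z)^{-1}\xi\rangle=\|(I+V)\xi\|_+^2 .
\]
Now minimize over all $\xi$ that agree with $\nu$ on $(0,T)$. Since $I+V$ and its inverse are causal, $(I+V)\xi$ is fixed on $(0,T)$ and can be made zero afterwards. This gives \eqref{energy}.
\end{proof}

\subsection{Main Result}

\begin{thmm}[Exact trade-off]\label{th:main}
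Consider the plant \eqref{plant}--\eqref{output} under Assumption \ref{as}. Design Requirements 1--4 can be met by some detector if and only if
\[
\beta_2\leqslant\rho_*\beta_1 .
\]
In that case they are met by $\beta_1r$, where $r$ is the residual of \eqref{obs}, \eqref{det}, with $b$ from \eqref{Theta} and $V$ from Lemma \ref{lem:post}. This detector is linear, causal and independent of $D_a$. With $\epsilon=\|(1-A)\tilde u_0\|_\cH^2$, it has the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item It satisfies Design Requirement 1.
\item It satisfies Design Requirement 2.
\item If $\delta=0$, then $\|r\|_T^2\leqslant\|\eta\|_T^2+\epsilon$ for every $T$.
\item If $\eta=0$, then $\|r\|_T^2\geqslant\|\Theta D_a\delta\|_T^2-\epsilon$ for every $T$. If also $\delta\in L^2(0,\infty)$, then
\[
\|r\|_+^2\geqslant\rho_*^2\|D_a\delta\|_+^2-\epsilon .
\]
\item The first bound in (P4) is optimal for each attack, in the following sense. Take any causal detector that meets Design Requirement 3 at $\phi=0$, with constants $\beta_1$ and $\epsilon'$. Fix $\delta$ and $T$. Let $r_\tau$ be its residual when $\phi=0$, $\eta=0$ and the attack $\delta$ is delayed by $\tau$. Then
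\[
\limsup_{\tau\to\infty}\|r_\tau\|_{\tau+T}^2\leqslant\beta_1^2\|\Theta D_a\delta\|_T^2+\epsilon' .
\]
\end{enumerate}
\end{thmm}

\begin{proof}
Necessity is Theorem \ref{th:conv}. Sufficiency follows from (P1)--(P4) by scaling.

\medskip
\noindent\textit{Proof of (P1) and (P2).} By \eqref{thetab} and \eqref{nu},
\[
|\nu(t)|\leqslant Ke^{-\mu t}\|\phi\|_\cD+K\operatorname*{ess\,sup}_{\tau\leqslant t}\|f(\tau)\|_\cH .
\]
By \eqref{Vb} and the Cauchy--Schwarz inequality,
\[
|r(t)-\nu(t)|\leqslant Ke^{-\mu t}\|\nu\|_t\leqslant Ke^{-\mu t}\Big(\|\phi\|_\cD+\sqrt t\,\operatorname*{ess\,sup}_{\tau\leqslant t}\|f(\tau)\|_\cH\Big).
\]
Both statements follow.

\medskip
\noindent\textit{Proof of (P3).} By \eqref{nu}, the input $g=\eta_0+1_{(0,T)}\eta$ is admissible in \eqref{energy}. Moreover $2\|\eta_0\|_-^2=\epsilon$.

\medskip
\noindent\textit{Proof of (P4).} Let $g$ attain the minimum in \eqref{energy}. By \eqref{nu}, $\Theta(g-\eta_0)=\Theta D_a\delta$ on $(0,T)$. Since $\Theta$ is a contraction,
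\[
\|\Theta D_a\delta\|_T^2\leqslant\|g\|_+^2+\|g-\eta_0\|_-^2\leqslant\|g\|_+^2+2\|g\|_-^2+2\|\eta_0\|_-^2=\|r\|_T^2+\epsilon .
\]
For $\delta\in L^2(0,\infty)$, let $T\to\infty$. Plancherel's theorem, \eqref{rho} and \eqref{coiso} give $\|\Theta D_a\delta\|_+\geqslant\rho_*\|D_a\delta\|_+$.

\medskip
\noindent\textit{Proof of (P5).} We construct an uncertainty that imitates the attack. Put $\xi=1_{(0,T)}\Theta D_a\delta$ and $g=\Theta^*\xi$. By \eqref{coiso}, $\Theta g=\xi$ and $\|g\|_\R=\|\xi\|_\R$. The input $g$ may extend to $-\infty$, so we truncate and correct it:
\[
g_\tau=1_{(-\tau,\infty)}\big(g+b\,\Theta(1_{(-\infty,-\tau)}g)\big).
\]
Causality and $\Theta b=I$ give $\Theta g_\tau=1_{(-\tau,\infty)}\Theta g=\xi$. Also $g_\tau\to g$ in $L^2(\R;\cH)$.

Let $\eta_\tau(t)=g_\tau(t-\tau)$, and let $\delta_\tau$ be the delayed attack. Both vanish for $t<0$, and $\Theta(\eta_\tau-D_a\delta_\tau)=0$ on $(0,\tau+T)$. By Lemma \ref{lem:dyn}, the solution of \eqref{err} from rest with input $\eta_\tau-D_a\delta_\tau$ has $\tilde y=0$ on that interval. The injection term vanishes there, so this solution is also a trajectory of the plant, with zero output. Thus $\eta_\tau$ and $\delta_\tau$ produce the same $y$ on $[0,\tau+T]$. Causality and Design Requirement 3 give
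\[
\|r_\tau\|_{\tau+T}^2\leqslant\beta_1^2\|g_\tau\|_\R^2+\epsilon' .
\]
Let $\tau\to\infty$.
\end{proof}

\begin{remm}[Threshold]
Attack and uncertainty may also act together. Suppose that $\phi=0$ and $\|\eta\|_+\leqslant\bar\eta$, and raise an alarm when $\|\nu\|_T>\bar\eta$. By \eqref{nu} there are no false alarms, and every attack with $\|\Theta D_a\delta\|_T>2\bar\eta$ is detected by time $T$. This level is sharp. If $\|\Theta D_a\delta\|_T<2\bar\eta$, then $\|\eta_\tau/2\|_+\leqslant\bar\eta$ for large $\tau$. The input pairs $(\delta_\tau,-\eta_\tau/2)$ and $(0,\eta_\tau/2)$ give the same output up to time $\tau+T$, so no causal test separates them by then.
\end{remm}

\begin{remm}[Rougher initial errors]\label{rem:rough}
Suppose only that $\phi\in\cH$ and $A\phi\in L^2(\Omega)$. This includes the $C^2$ data of \cite[Assumption 1]{RD}. For $t<0$ let $w(t)=(I-EC)e^{|t|(A-\omega_0)}\phi$, with $\omega_0$ above the spectrum of $A$. By the spectral theorem, $\eta_0=w_t-Aw$ is in $L^2(-\infty,0;\cH)$. Since $Cw=0$, this input steers \eqref{err} to $w(0)=\tilde u_0$, so \eqref{nu} remains valid. Hence (P3) and (P4) hold with $\epsilon=2\|\eta_0\|_-^2$. By \eqref{thetab}, (P1) and (P2) hold with the initial term $K(1+t^{-1/4})e^{-\mu t}\sqrt\epsilon$.
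\end{remm}

\subsection{Persistent Attacks and Finite Horizons}

Design Requirement 4 says nothing about attacks of infinite energy, or about when the residual responds. A stronger requirement is that, for $\eta=0$ and all attacks,
\begin{equation}\label{rt}
\|r\|_T^2\geqslant\beta_2^2\|D_a\delta\|_T^2-\epsilon\qquad\text{for every }T>0,
\end{equation}
with $\epsilon$ independent of $T$. Let $\rho_c$ be the infimum of $\|\Theta D_a\delta\|_T/\|D_a\delta\|_T$ over all $T$ and all $\delta$ with $\|\delta\|_T>0$.

\begin{thmm}\label{th:rt}
Under Assumption \ref{as}, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Design Requirements 1--4, with the last extended to all locally square integrable attacks, can be met if and only if the plant is minimum phase and $\beta_2\leqslant\rho_*\beta_1$.
\item Design Requirements 1--3 and \eqref{rt} can be met by a causal detector if and only if $\beta_2\leqslant\rho_c\beta_1$.
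\item We have $\rho_c>0$ if and only if the plant is minimum phase. If it is minimum phase and $m=p$, then $\rho_c=\rho_*$.
\end{enumerate}
In (a) and (b), the detector of Theorem \ref{th:main} suffices.
\end{thmm}

\begin{proof}
Sufficiency in (b) follows from (P1)--(P4). For necessity, apply \eqref{rt} and (P5) to the delays of $N\delta$. Divide by $N^2$ and let $N\to\infty$ to get $\beta_2\|D_a\delta\|_T\leqslant\beta_1\|\Theta D_a\delta\|_T$.

If $\rho_c>0$, then (b) and Theorem \ref{th:conv} show that the plant is minimum phase and that $\rho_c\leqslant\rho_*$. Conversely, let the plant be minimum phase. By Lemma \ref{lem:fact}, the $p\times p$ minors of $\Theta(s)D_a$ have no common zero in $\Cp$. This set is the maximal ideal space of the scalar Banach algebra $\cW$, so the minors generate the unit ideal. Cramer's rule then gives $X\in\cW$ with $X\Theta D_a=I$. By causality,
\[
\|D_a\delta\|_T\leqslant\sup_\omega\|D_aX(i\omega)\|\;\|\Theta D_a\delta\|_T ,
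\]
so $\rho_c>0$. If $m=p$, then $X=(\Theta D_a)^{-1}$, and the supremum equals $1/\rho_*$ by \eqref{coiso}. This proves (c).

Necessity in (a) is Theorem \ref{th:conv}. For sufficiency, attacks of finite energy are covered by (P4). For all other attacks, (P4) and $\rho_c>0$ give $\|r\|_+=\infty$.
\end{proof}

\subsection{Simpler Residuals and Full Boundary Sensing}

Away from the line $\beta_2=\rho_*\beta_1$, the kernel $V$ can be dropped and the decay rate can be prescribed. For slowly varying attacks, the derivative can be dropped as well.

\begin{prop}\label{prop:simple}
(a) If $\beta_2<\rho_*\beta_1$, then for every $\mu_0>0$ a finite linear combination of delays of $\nu$ meets Design Requirements 1--4 with $\mu=\mu_0$.

(b) Let $\phi=0$ and $r=cM^{-1}\tilde y$. If $\delta=0$, then $\|r\|_+\leqslant\|\eta\|_+$. If $\eta=0$, $\delta\in H^1(0,\infty)$ and $\delta(0)=0$, then
\[
\|r\|_+^2\geqslant\rho_*^2\big(\|D_a\delta\|_+^2-c^{-2}\|D_a\delta'\|_+^2\big).
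\]
\end{prop}

\begin{proof}
(a) Let $\sigma_1,\dots,\sigma_J$ be the eigenvalues of $A_L$ with real part at least $-\mu_0$, repeated by algebraic multiplicity. Define real numbers $p_j$ by $\sum_jp_j\zeta^j=\prod_l(1-e^{\sigma_l\tau}\zeta)$. Fix $\gamma\in(\beta_2/\rho_*,\beta_1)$ and put $r(t)=\gamma\sum_jp_j\nu(t-j\tau)$, with $\nu=0$ at negative times. For $f=0$ and $t>J\tau+1$,
\[
r(t)=\gamma\,\theta(1)\,S(t-J\tau-1)\prod_l\big(S(\tau)-e^{\sigma_l\tau}\big)\tilde u_0 .
\]
The product annihilates the spectral subspace of $\sigma_1,\dots,\sigma_J$. On the complementary spectral subspace, $S$ decays faster than $e^{-\mu_0t}$. With the pointwise bound on $\nu$, this gives Requirements 1 and 2.

We have $p_0=1$, and $\varrho=\sum_{j\geqslant1}|p_j|\to0$ as $\tau\to\infty$. By \eqref{nu}, the cases $\delta=0$ and $\eta=0$ give respectively
\[
\|r\|_+\leqslant\gamma(1+\varrho)(\|\eta\|_++\|\eta_0\|_-),\qquad
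\|r\|_+\geqslant\gamma(1-\varrho)(\rho_*\|D_a\delta\|_+-\|\eta_0\|_-).
\]
For large $\tau$, Young's inequality yields Requirements 3 and 4.

(b) The transfer function from $f$ to $r$ is $c\,\Theta(s)/(s+c)$. Use Plancherel's theorem and $1-\omega^2/c^2\leqslant c^2/(c^2+\omega^2)\leqslant1$.
\end{proof}

\begin{corr}[Full boundary sensing]
Let $a$ and $\alpha$ be smooth in $\Omega$. Let the output be the whole trace $Cu=u|_{\partial\Omega}$, assume (A1)--(A2) for this $C$, and define $\rho_*$ by \eqref{rho}. Then $\beta_2\leqslant\rho_*\beta_1$ is necessary for Design Requirements 1--4. If the inequality is strict, they are met by a detector that uses only finitely many weighted boundary averages.
\end{corr}

\begin{proof}
The proof of the first claim of Theorem \ref{th:conv} applies without change. Inequality \eqref{rhoinf} also holds, because $C_c^\infty(\Omega)\subset\cD$ is dense in $\ker C=H_0^1(\Omega)$.

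Take an orthonormal basis of $L^2(\partial\Omega)$, and let $C_m$ use its first $m$ elements as weights. Since $U$ is finite-dimensional, $C_m$ satisfies (A1) for large $m$. Then $i\omega-A$ is injective on $\cD\cap\ker C_m$. Hence, for $s\in i\R\cup\{\infty\}$, the closed spaces $\cN_m(s)$ associated with $C_m$ decrease to $\cN(s)$.

By \eqref{coiso}, the functions $\dist_\cH(D_ad,\cN_m(s))$ are continuous on the compact set of pairs $(s,d)$ with $\|D_ad\|_\cH=1$. They increase to a limit that is at least $\rho_*$. The open sets on which they exceed $\beta_2/\beta_1$ increase and cover this compact set, so one of them is the whole set. Apply Theorem \ref{th:main} to that $C_m$.
\end{proof}

\section{CASE STUDIES}

We return to $\Omega=(0,1)$, $a=1$, constant $\alpha$, $p=1$ and $y=u(1,t)$. The orthonormal eigenfunctions are $e_0=1$ and $e_n=\sqrt2\cos(n\pi x)$, with eigenvalues $-s_n$, where $s_n=n^2\pi^2-\alpha$. None vanishes at $x=1$, so (A1) holds for every $\alpha$. Write $k^2=s-\alpha$.

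\subsection{The Masking Index}

The functional $v\mapsto\int_0^1gv$ is represented in $\cH$ by the solution of
\begin{equation}\label{riesz}
h-h''=g,\qquad h'(0)=0,\qquad h'(1)+h(1)=0 .
\end{equation}
The Green function of this problem is $R(x,\xi)=e^{-\max(x,\xi)}\cosh(\min(x,\xi))$. In particular, $C^*=R(\cdot,1)=e^{-1}\cosh x$ and $M^2=(1+e^{-2})/2$.

Given $v\in\cH$, solve $k^2z-z''=v$ with $z(1)=z'(1)=0$. Integration by parts gives $z'(0)=\int_0^1v\cosh(kx)\,dx$. So $\cN(s)$ is the kernel of this functional, and
\begin{equation}\label{rho1d}
\rho(s)^2=\frac{\big|\int_0^1D_a(x)\cosh(kx)\,dx\big|^2}{\|D_a\|_\cH^2\int_0^1\!\int_0^1R(x,\xi)\cosh(kx)\overline{\cosh(k\xi)}\,dx\,d\xi},
\qquad \rho(\infty)=\frac{|D_a(1)|}{M\|D_a\|_\cH}.
\end{equation}
Thus the four requirements can be met with some positive levels exactly when $D_a(1)\neq0$ and the numerator has no zero on the imaginary $s$-axis. The plant is minimum phase exactly when, in addition, the numerator has no zero with $\operatorname{Re}s>0$.

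These conditions are different. For $\alpha=0$ and $D_a=1+2\cos\pi x$, the integral in the numerator equals $\frac{\sinh k}{k}\cdot\frac{\pi^2-s}{\pi^2+s}$. Here $\rho_*>0$ but $\rho_c=0$.

\subsection{The Observer Gains}

Let $\alpha<0$, so that $A_0=A$. Then $C(s-A)^{-1}v=\int_0^1g(x,s)v(x)\,dx$ with $g(x,s)=\cosh(kx)/(k\sinh k)$. Let $h(\cdot,s)$ solve \eqref{riesz} for this $g$, so that $h(1,s)=e^{-1}\int_0^1g(x,s)\cosh x\,dx$. Put $W_0(s)=W(s)/(s+c)$. Then
\[
|W_0(i\omega)|^2=\int_0^1\!\!\int_0^1R(x,\xi)g(x,i\omega)\overline{g(\xi,i\omega)}\,dx\,d\xi .
\]
Since $W^{\pm1}\in\cW$ and $W(\infty)>0$, Poisson's formula gives
\[
W_0(s)=\exp\Big(\frac2\pi\int_0^\infty\frac{s\log|W_0(i\omega)|}{s^2+\omega^2}\,d\omega\Big),\qquad s>0 .
\]

\begin{prop}
For $\alpha<0$, the observer in Theorem \ref{th:main} has the form used in \cite{RD}:
\[
\hat u_t=\hat u_{xx}+\alpha\hat u+L(x)\tilde y,\qquad \hat u_x(0,t)=0,\qquad \hat u_x(1,t)=L_1\tilde y .
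\]
Its gains are
\begin{gather*}
L_1=\frac1{1+e^2},\qquad
L(x)=\sum_{n\geqslant0}\Big(\frac{(c-s_n)b_n}{M}-L_1e_n(1)\Big)e_n(x)\in L^2(0,1),\\
b_n=\frac{e_n(1)\big(\frac12-s_nh(1,s_n)\big)}{(1+n^2\pi^2)\,s_nW_0(s_n)} .
\end{gather*}
\end{prop}

\begin{proof}
By \eqref{Theta}, the coefficient $b_n=\int_0^1be_n$ equals the $n$th coefficient of $\Theta(s_n)^*=h(\cdot,s_n)/W_0(s_n)$. Testing \eqref{riesz} with $e_n$ gives
\[
(1+n^2\pi^2)\int_0^1h(x,s)e_n(x)\,dx=e_n(1)\Big(\frac1{s+s_n}-h(1,s)\Big).
\]
Taking $s=s_n$ proves the formula for $b_n$.

One integration by parts gives $sh(1,s)=M^2+O(s^{-1/2})$ as $s\to+\infty$. Also $sW_0(s)\to M$. Hence $b_n=O(n^{-2})$. By Lemma \ref{lem:fact}, $W_0(s)=\sum_jb_je_j(1)/(s+s_j)$ and $\sum_jb_je_j(1)=M$. Therefore
\[
sW_0(s)=M-\sum_j\frac{s_jb_je_j(1)}{s+s_j}=M+O(s^{-1/2}).
\]
The $n$th coefficient of the gain $(A+c)b/M$ is thus
\[
\frac{(c-s_n)b_n}{M}=e_n(1)\frac{M^2-\frac12}{M^2}+O(1/n)=\frac{e_n(1)}{1+e^2}+O(1/n).
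\]
The first term is the coefficient of the functional $v\mapsto L_1v(1)$, which is the boundary injection. The remainder is square summable.
\end{proof}

\subsection{Monotone Profiles and the Battery Model}

\begin{prop}\label{prop:bound}
Let $\alpha\leqslant0$ and $\Delta:=|D_a(1)|-\int_0^1x|D_a'(x)|\,dx>0$. Then the plant is minimum phase, and
\[
\sqrt{\frac{12}7}\,\frac{\Delta}{\|D_a\|_\cH}\leqslant\rho_c=\rho_*\leqslant\sqrt{\frac2{1+e^{-2}}}\,\frac{|D_a(1)|}{\|D_a\|_\cH}.
\]
The hypothesis holds for every nonzero, nonnegative, nondecreasing $D_a$, with $\Delta=\int_0^1D_a$.
\end{prop}

\begin{proof}
The upper bound follows from \eqref{rhoinf} and \eqref{rho1d}. Let $\operatorname{Re}s\geqslant0$, so that $\operatorname{Re}k^2\geqslant0$. Put $\psi(x)=\sinh(kx)/\sinh k$, with $\psi=x$ if $k=0$. Then $\cN(s)$ is the kernel of
\[
\ell(v)=\int_0^1\psi'v=v(1)-\int_0^1\psi v' .
\]
The product formula $\psi(x)=x\prod_{n\geqslant1}\frac{n^2\pi^2+k^2x^2}{n^2\pi^2+k^2}$ shows that $|\psi(x)|\leqslant x$. Hence $|\ell(D_a)|\geqslant\Delta$. Since also $D_a(1)\neq0$, the plant is minimum phase, and $\rho_c=\rho_*$ by Theorem \ref{th:rt}.

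It remains to bound $\|\ell\|$. The $\cH$-orthogonal projection of $v$ onto the constants is $\bar v=\frac12\big(v(1)+\int_0^1v\big)$. Thus
\[
\|v\|_\cH^2\geqslant2|\bar v|^2+\|v'\|^2,\qquad \ell(v)=\bar v-\int_0^1\Big(\psi-\frac x2\Big)v' .
\]
The function $\psi-x$ vanishes at both endpoints and satisfies $(\psi-x)''=k^2\psi$. So the $n$th sine coefficient of $\psi-x/2$ is that of $x$ multiplied by $\frac{n^2\pi^2-k^2}{2(n^2\pi^2+k^2)}$. This factor has modulus at most $1/2$, so $\|\psi-x/2\|^2\leqslant1/12$. By the Cauchy--Schwarz inequality, $\|\ell\|^2\leqslant\frac12+\frac1{12}=\frac7{12}$. The lower bound follows from $\rho(s)=|\ell(D_a)|/(\|\ell\|\,\|D_a\|_\cH)$.
\end{proof}

The battery model of \cite{RD} has $\alpha=0$ and a constant profile $D_a$. Proposition \ref{prop:bound} gives
\[
0.925<\sqrt{6/7}\leqslant\rho_c=\rho_*\leqslant(1+e^{-2})^{-1/2}<0.939 .
\]
Hence $\beta_2=0.925\,\beta_1$ is achieved, on every finite horizon and for attacks of infinite energy. No detector achieves $\beta_2=0.939\,\beta_1$.

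\begin{remm}[Regularity of the initial error]\label{rem:H1}
In \cite[Theorem 4]{RD}, $\epsilon$ is bounded in terms of $\|\phi\|_\cH$ alone. For the battery model, no detector has this property. Take $D_a=1$ and
\[
\phi_N=N^{-3/2}\sum_{n=N}^{2N-1}\big((-1)^n\cos(n\pi x)-1\big),\qquad
\delta_N(t)=N^{-3/2}\sum_{n=N}^{2N-1}n^2\pi^2e^{-n^2\pi^2t}.
\]
The functions $\phi_N$ are bounded in $\cH$, while $\|\delta_N\|_+^2\geqslant\pi^2N/8$. The pair $(\phi_N,\delta_N)$ gives $y\equiv0$, as does the plant at rest. Requirements 3 and 4 then force $\epsilon(\phi_N)\to\infty$. A norm stronger than that of $\cH$ is therefore needed.
\end{remm}

\section{CONCLUSION}

We have determined the achievable robustness and sensitivity levels for detectable self-adjoint parabolic plants with finitely many boundary sensors. They form the region $\beta_2\leqslant\rho_*\beta_1$, and one observer with a causal post-filter attains the whole region after scaling. Attacks of infinite energy can be included exactly when the plant is minimum phase. The results assume noise-free measurements, inputs measured in an $H^1$ norm, and regular initial errors. Since the optimal residual differentiates the output, the trade-off under sensor noise is a natural next question. Attacks through boundary actuators also remain to be treated.

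\end{document}
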